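# A Short Proof of the Guaranteed Consensus Performance Bound for Leader-follower Systems with Linear Dynamic Uncertain Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Cheng and Ugrinovskii on leader-follower tracking in interconnected systems. The theorem concerns identical linear subsystems with undirected interconnection and communication graphs, coupled through one uncertain linear operator which obeys an integral quadratic constraint (IQC). When the pinned communication Laplacian is positive definite, it converts any solution of a family of coupled linear matrix inequalities (LMIs) into a protocol with a guaranteed cost. We prove the theorem, with the same uncertainty class, gain and bound, by a single substitution. Each LMI is evaluated on a test signal built from the trajectory, and the results are added. The test signals are chosen so that all the multipliers cancel, and what remains yields the cost bound. The auxiliary decentralized control problem, the Riccati inequalities and the completions of squares of the original proof are not needed.

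**Keywords:** Interconnected systems, leader-follower tracking, guaranteed cost control, integral quadratic constraints, linear matrix inequalities.

## 1 Introduction

Cooperative control asks how a network of dynamical systems can be coordinated using only relative measurements between neighbors (Olfati-Saber, Fax, & Murray, 2007). In the leader-follower version of the problem, the network must track one uncontrolled member which only some nodes observe (Hong, Hu, & Gao, 2006).

When identical subsystems interact only through the protocol, the eigenvectors of the communication Laplacian split the network into independent modes (Li, Duan, Chen, & Huang, 2010; Zhang, Lewis, & Das, 2011). Suitable quadratic costs split in the same way (Borrelli & Keviczky, 2008; Jiao, Trentelman, & Camlibel, 2019). Physical coupling over a second graph generally destroys this independence.

Cheng and Ugrinovskii (2015a) treat this situation for uncertain linear dynamic coupling described by an IQC. Their main result, Theorem 1, gives one LMI for each mode. The LMIs share a Lyapunov matrix, a gain variable and a set of scalar multipliers. The proof embeds the modes in an auxiliary large-scale system with separate local and interconnection uncertainties, following the decentralized control theory of Ugrinovskii, Petersen, Savkin, and Ugrinovskaya (2000). It then turns the LMIs into Riccati inequalities, completes two families of squares, applies two families of IQCs, and transfers the bound back to the network.

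The preliminary version of that result (Cheng & Ugrinovskii, 2013) is proved in the same way. There is also a direct method which avoids the auxiliary system (Cheng, Ugrinovskii, & Wen, 2013; Cheng & Ugrinovskii, 2015a, Theorem 3; 2015b). It overbounds the cost and leads to different LMIs, so it does not give Theorem 1. It too relies on Riccati inequalities and completion of squares. We are not aware of an earlier proof of Theorem 1 that avoids these steps.

The key observation of this paper is that the multipliers need not enter any estimate. Each of them occurs in the LMIs with both signs. If the LMIs are tested on signals of matching $L_2$ norms and then added, these occurrences cancel exactly. The directions of the test signals are still free, and we choose them so that the remaining cross terms dominate the uncertain coupling.

Our contribution is the resulting proof, which uses the Cauchy–Schwarz inequality and the IQC once per mode. The theorem, the modal coordinates and the Lyapunov function are those of Cheng and Ugrinovskii. Bounding a cost by the decrease of a storage function is the dissipation argument of Willems (1972). Aligning two vectors to obtain the worst case of a norm-bounded perturbation is familiar from Petersen (1987). Pairing an LMI with trajectories is a form of weak duality, developed systematically by You, Gattami, and Doyle (2015) and Bamieh (2024). No result from these works is assumed in the proof.

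Section 2 sets up the problem and derives the modal equations. Section 3 states the theorem and compares the two proofs. Section 4 gives an example, and Section 5 concludes. The proof is in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Interconnection and communication graphs

The setting is that of Cheng and Ugrinovskii (2015a). Node $0$ is the leader and nodes $1,\dots,N$ are the followers.

Physical interactions are described by an undirected graph on $\{0,\dots,N\}$, in which node $i$ has neighbor set $S_i^\phi$. Let $\mathcal L_0^\phi$ be the Laplacian of the subgraph on the followers. Put $d_i=1$ if follower $i$ is adjacent to the leader, and $d_i=0$ otherwise. Let $D=\operatorname{diag}[d_1,\dots,d_N]$, and let $\bar D$ be the $N\times N$ matrix with every row equal to $[d_1\ \dots\ d_N]$.

Communication is described by an undirected graph on $\{1,\dots,N\}$, with neighbor sets $S_i^c$ and Laplacian $\mathcal L^c$. Put $g_i=1$ if follower $i$ observes the leader, and $g_i=0$ otherwise. Let $G=\operatorname{diag}[g_1,\dots,g_N]$, and write

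$$
H=\mathcal L^c+G,\qquad W=\mathcal L_0^\phi+D+\bar D .
$$

We assume throughout that $H>0$. This holds whenever the communication graph is connected and $G\ne0$ (Hong et al., 2006), as one sees from

$$
s'Hs=\tfrac12\sum_i\sum_{j\in S_i^c}(s_i-s_j)^2+\sum_i g_is_i^2 .
$$

Here and below, sums with no stated range run over $1,\dots,N$. Fix an orthogonal matrix $T$ which diagonalizes $H$, and set

$$
T'HT=J=\operatorname{diag}[\lambda_1,\dots,\lambda_N],\qquad M=T'WT. \tag{1}
$$

### 2.2 Problem Formulation

The subsystems have states $x_i\in\mathbb R^n$ and inputs $u_i\in\mathbb R^p$, and obey

$$
\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in S_i^\phi}\varphi(x_j-x_i),\qquad i=0,\dots,N, \tag{2}
$$

with $u_0\equiv0$. The operator $\varphi$ is causal and may be time-varying: $\varphi(y)$ stands for the signal $t\mapsto\varphi(t,y(\cdot)|_0^t)\in\mathbb R^m$. Let $L_{2e}^n$ denote the $\mathbb R^n$-valued signals that are square integrable on every interval $[0,t]$. A matrix $C\in\mathbb R^{r\times n}$ is given.

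**Assumption 1.** The operator $\varphi$ maps $L_{2e}^n$ linearly into $L_{2e}^m$, and for some sequence $t_l\to\infty$,

$$
\int_0^{t_l}\|\varphi(y)\|^2dt\le\int_0^{t_l}\|Cy\|^2dt\qquad\text{for all } l \text{ and all } y\in L_{2e}^n. \tag{3}
$$

We write $\Xi_0$ for the set of these operators. The followers use the protocol

$$
u_i=-K\Big\{\sum_{j\in S_i^c}(x_j-x_i)+g_i(x_0-x_i)\Big\}. \tag{4}
$$

Let $e_i=x_0-x_i$ be the tracking errors. For given $Q=Q'>0$ and $R=R'>0$, the cost is

$$
\mathcal J(u)=\int_0^\infty\sum_i\Big(\tfrac12\sum_{j\in S_i^c}(e_i-e_j)'Q(e_i-e_j)+g_ie_i'Qe_i+u_i'Ru_i\Big)dt. \tag{5}
$$

**Problem 1.** Find a gain $K\in\mathbb R^{p\times n}$ for which $\sup_{\Xi_0}\mathcal J(u)<\infty$.

A trajectory means a locally absolutely continuous solution of (2), (4) on $[0,\infty)$. Our estimates hold for every trajectory.

### 2.3 Associated Modal Equations

Since $x_j-x_i=e_i-e_j$, the protocol reads $u_i=-K\sum_kH_{ik}e_k$. By linearity of $\varphi$, the coupling term in (2) equals $-B_2\varphi(\sum_kd_ke_k)$ for the leader and $B_2\varphi(\sum_k(\mathcal L_0^\phi+D)_{ik}e_k)$ for follower $i$. Subtracting the follower's equation from the leader's gives

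$$
\dot e_i=Ae_i+B_1K\sum_kH_{ik}e_k-B_2\varphi\Big(\sum_kW_{ik}e_k\Big).
$$

Define the modes $\varepsilon_i=\sum_kT_{ki}e_k$. From $T'H=JT'$, $T'W=MT'$ and linearity of $\varphi$, we obtain

$$
\dot\varepsilon_i=A_i\varepsilon_i-B_2\varphi(y_i),\qquad A_i=A+\lambda_iB_1K,\qquad y_i=\sum_jM_{ij}\varepsilon_j. \tag{6}
$$

We keep $y_i$ whole, so each mode has a single uncertain input.

The integrand in (5) is $\sum_{j,k}H_{jk}e_j'Qe_k+\sum_ku_k'Ru_k$. Using $H=TJT'$, $TT'=I$ and $\sum_kT_{ki}u_k=-\lambda_iK\varepsilon_i$, we find

$$
\mathcal J(u)=\sum_i\int_0^\infty c_i\,dt,\qquad c_i=\lambda_i\varepsilon_i'Q\varepsilon_i+\lambda_i^2\varepsilon_i'K'RK\varepsilon_i\ge0. \tag{7}
$$

In particular, a finite cost implies that every $e_i$ lies in $L_2[0,\infty)$.

## 3 The Main Result

### 3.1 The Sufficient Condition for Guaranteed Performance

Let $Q_i=\lambda_iQ$, $\mathbf 1=[1\ \dots\ 1]'\in\mathbb R^{N-1}$ and $\Theta_i=\operatorname{diag}[\theta_jI_r,\ j\ne i]$.

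**Theorem 1** (Cheng & Ugrinovskii, 2015a, Theorem 1). *Consider the system (2) under Assumption 1, with $H>0$. Suppose that $Y=Y'>0$ in $\mathbb R^{n\times n}$, $F\in\mathbb R^{p\times n}$ and constants $\pi_i,\theta_i>0$ satisfy*

$$
\Lambda_i=\begin{bmatrix}
Z_i&F'&YQ_i^{1/2}&YC'&\mathbf 1'\otimes YC'\\
F&-\lambda_i^{-2}R^{-1}&0&0&0\\
Q_i^{1/2}Y&0&-I&0&0\\
CY&0&0&-\pi_i^{-1}I&0\\
\mathbf 1\otimes CY&0&0&0&-\Theta_i^{-1}
\end{bmatrix}\le0,\qquad i=1,\dots,N, \tag{8}
$$

*where*

$$
Z_i=AY+YA'+\lambda_i(B_1F+F'B_1')+\Big(\frac{M_{ii}^2}{\pi_i}+\frac{\sum_{j\ne i}M_{ij}^2}{\theta_i}\Big)B_2B_2'.
$$

*Then $K=FY^{-1}$ solves Problem 1, and*

$$
\sup_{\Xi_0}\mathcal J(u)\le\sum_ie_i(0)'Y^{-1}e_i(0). \tag{9}
$$

**Remark 1.** The original statement assumes $\Lambda_i<0$, and is therefore contained in the one above. For $N=1$, the last block row and column of (8) are absent.

### 3.2 Comparison with the Original Proof

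Taking a Schur complement in (8) amounts to maximizing the quadratic form of each $\Lambda_i$ separately over all but its first block entry. If the first entry is $Y^{-1}\varepsilon_i$, the maximizing entries in the rows containing $CY$ are $\pi_iC\varepsilon_i$ and $\theta_jC\varepsilon_i$, $j\ne i$. The resulting Riccati inequalities contain both the multipliers and their reciprocals. The rest of the original argument is devoted to removing them, and this is why it splits the coupling into local and interconnection inputs.

We use the maximizing entries only in the two rows that represent the cost. In the rows containing $CY$ we put $M_{ji}v_j$, $j=1,\dots,N$, where the signal $v_j$ has the direction of $Cy_j$ and the $L_2$ norm of $B_2'Y^{-1}\varepsilon_j$. These entries do not depend on the multipliers, and they make the multipliers drop out of the sum of the quadratic forms. Table 1 lists the steps that disappear as a result.

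**Table 1.** What each proof needs after the change to modal coordinates.

| | Original proof | Present proof |
|---|---|---|
| Auxiliary problem | Large-scale system, two new uncertainty classes, transfer lemma | None |
| IQCs | A local family and an interconnection family | (3), once per mode |
| Use of the LMIs | Conversion to Riccati inequalities | One substitution |
| Coupling terms | $N^2$ completed squares, in two families | Cauchy–Schwarz, once per mode |
| Multipliers | Carried through the estimates and matched with the IQCs | Cancel identically |

**Remark 2.** Corollary 1 and Theorem 2 of Cheng and Ugrinovskii (2015a) are deduced there from Theorem 1, so they can also be based on the present proof. Theorems 3 and 4 of that paper concern different LMIs and are not considered here.

## 4 Example

The following example shows the test signal explicitly in a case where (9) is attained. Take one scalar follower, with $d_1=g_1=1$, $A=0$ and $B_1=B_2=C=Q=R=1$. Then $\lambda_1=1$ and $M=2$.

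Let $\rho=2+\sqrt5$, and choose $Y=1/\rho$, $F=-1$ and $\pi_1=2\rho$. Since $\rho^2=4\rho+1$, the quadratic form of $\Lambda_1$ at $(z,a,b,c)$ equals

$$
-(a+z)^2-(b-z/\rho)^2-\frac{(c-2z)^2}{2\rho}.
$$

Thus (8) holds, and $K=-\rho$. The test signal of the Appendix is $(z,-z,z/\rho,2z)$ with $z=\rho e_1$, and the form vanishes on it.

For the admissible coupling $\varphi(y)=-y$, the error satisfies $\dot e_1=(2-\rho)e_1=-\sqrt5\,e_1$. Hence

$$
\mathcal J(u)=\frac{1+\rho^2}{2\sqrt5}\,e_1(0)^2=\rho\,e_1(0)^2,
$$

which is the right-hand side of (9).

## 5 Conclusions

The main theorem of Cheng and Ugrinovskii has been proved under its original assumptions by evaluating its LMIs on one family of test signals. The norms of these signals are chosen to cancel the multipliers, and their directions are chosen to dominate the coupling. No reduction to decentralized robust control is required. Like the original proof, the argument relies on a symmetric communication Laplacian and on a linear coupling operator common to all edges, because these give the modal equations (6) and the cost (7).

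## 6 Appendix

### 6.1 Proof of Theorem 1

Fix $\varphi\in\Xi_0$, a trajectory with $K=FY^{-1}$, and a time $\tau=t_l>0$ from Assumption 1. For signals on $[0,\tau]$, write $\langle a,b\rangle=\int_0^\tau a'b\,dt$ and $\|a\|_\tau=\langle a,a\rangle^{1/2}$. Put $z_i=Y^{-1}\varepsilon_i$, so that $Yz_i=\varepsilon_i$ and $Fz_i=K\varepsilon_i$. Let

$$
V=\sum_i\varepsilon_i'Y^{-1}\varepsilon_i=\sum_ie_i'Y^{-1}e_i ,
$$

where the two sums agree because $T$ is orthogonal.

*The test signals.* Let $v_i\in L_2([0,\tau];\mathbb R^r)$ be $\|B_2'z_i\|_\tau$ times the unit vector in the direction of $Cy_i$. If $\|Cy_i\|_\tau=0$, use any unit vector. In both cases,

$$
\|v_i\|_\tau=\|B_2'z_i\|_\tau,\qquad
\langle v_i,Cy_i\rangle=\|B_2'z_i\|_\tau\|Cy_i\|_\tau\ge-\langle z_i,B_2\varphi(y_i)\rangle, \tag{10}
$$

where the inequality follows from (3) and the Cauchy–Schwarz inequality. Define the column vector

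$$
\zeta_i=\operatorname{col}\big(z_i,\ \ \lambda_i^2RK\varepsilon_i,\ \ Q_i^{1/2}\varepsilon_i,\ \ M_{ii}v_i,\ \ (M_{ji}v_j)_{j\ne i}\big),
$$

partitioned in the same way as $\Lambda_i$.

*The substitution.* Write $\sigma_{ii}=1/\pi_i$, and $\sigma_{ij}=1/\theta_i$ for $j\ne i$. In $\Lambda_i$, the coefficient of $B_2B_2'$ is then $\sum_j\sigma_{ij}M_{ij}^2$. The diagonal block acting on the entry $M_{ji}v_j$ is $-\sigma_{ji}I$ for every $j$, including $j=i$. The second and third entries of $\zeta_i$ together contribute $2c_i$ to $\zeta_i'\Lambda_i\zeta_i$ through the off-diagonal blocks, and $-c_i$ through the diagonal blocks. Therefore

$$
\begin{aligned}
\langle\zeta_i,\Lambda_i\zeta_i\rangle={}&\int_0^\tau c_i\,dt+2\langle z_i,A_i\varepsilon_i\rangle+2\sum_jM_{ji}\langle v_j,C\varepsilon_i\rangle\\
&+\sum_j\Big(\sigma_{ij}M_{ij}^2\|B_2'z_i\|_\tau^2-\sigma_{ji}M_{ji}^2\|v_j\|_\tau^2\Big).
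\end{aligned} \tag{11}
$$

Now sum over $i$. By the norm equality in (10), the summand in the second line of (11) is antisymmetric in $(i,j)$, so that line sums to zero. The last term of the first line sums to $2\sum_j\langle v_j,Cy_j\rangle$. Using (8), and then (10) and (6), we obtain

$$
\begin{aligned}
0\ge\sum_i\langle\zeta_i,\Lambda_i\zeta_i\rangle
&=\sum_i\Big(\int_0^\tau c_i\,dt+2\langle z_i,A_i\varepsilon_i\rangle+2\langle v_i,Cy_i\rangle\Big)\\
&\ge\sum_i\Big(\int_0^\tau c_i\,dt+2\langle z_i,\dot\varepsilon_i\rangle\Big)
=\sum_i\int_0^\tau c_i\,dt+V(\tau)-V(0).
\end{aligned}
$$

Since $V(\tau)\ge0$, letting $\tau=t_l\to\infty$ and using (7) gives $\mathcal J(u)\le V(0)$. The number $V(0)$ does not depend on $\varphi$. This proves (9), and so $K$ solves Problem 1. $\blacksquare$
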